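# A sphere depth that recovers supports of positive reach from noisy and contaminated data in any ambient dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sphere depth replaces Tukey's halfspaces by balls, so that its regions can follow a non-convex support. We determine how accurately such a support can be recovered, and we attain this accuracy in polynomial time with a depth of the same type. The support is a subset of the unit ball of $\mathbb R^d$ with positive reach, on which balls of radius $t$ have mass of order $t^m$. Boundaries and corners are allowed. The $n$ observations carry isotropic Gaussian noise of known level $\sigma$ and Huber contamination of known rate $\varepsilon$. For $(\varepsilon+1/n)^\kappa\le\sigma\le1$, where $\kappa>0$ is a small constant, we find the minimax Hausdorff error up to factors independent of $n$, $d$, $\sigma$ and $\varepsilon$. The lower bound requires the constants of the class to be loose enough. At a fixed noise level the error is $(d/n)^{1/(m+4)}+(\log L/L)^2$, capped at one, where $L=-\log(\varepsilon+1/n)$. Three further regimes appear at small noise. In fixed dimension $d\ge2$ we also obtain the rate $(\log\log n/\log n)^2$ for convex bodies, which closes a gap left open by Brunel, Klusowski and Yang.

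## 1 INTRODUCTION

A data depth describes a distribution through its level sets. The halfspace depth of Tukey (1975) has a strong statistical guarantee: its deepest point estimates a contaminated Gaussian mean at the rate $\sqrt{d/n}+\varepsilon$, which is optimal in the sample size, the dimension and the contamination (Chen et al., 2018). Its level sets, however, are always convex.

Castellanos et al. (2023) replaced halfspaces by balls through the query point. They asked for a depth that resists outliers, follows non-convex supports and can be computed at scale. They proved that their sphere depth is consistent, and they computed it by local descent. This leaves two questions: (1) how accurately can any method recover a non-convex support from noisy, contaminated, high-dimensional data, and (2) can a depth reach that accuracy in polynomial time? We answer both for regular supports of positive reach under Gaussian noise that is not too small.

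**Related work.** At a fixed noise level, Genovese et al. (2012) place the minimax error for manifolds between $1/\log n$ and $(\log n)^{-1/2+o(1)}$. Their lower bound uses unbounded manifolds. Capitao-Miniconi et al. (2023) reach $1/\log n$, up to powers of $\log\log n$, for a class of compact supports with unknown noise. For convex bodies, Brunel et al. (2021) prove the upper bound $\log\log n/\sqrt{\log n}$ and the lower bound $(\log n)^{-2/t}$ for every $t\in(0,1)$, and they leave the gap open.

Under small noise, smooth manifolds can be fitted with error $\sigma^2$, up to logarithms (Fefferman et al., 2019; Yao et al., 2023; Li and Yao, 2026). A minimax result in a critical noise regime appears in arXiv:2612.35270. Fefferman et al. (2023) treat large noise under an exposedness condition. To our knowledge, none of these works gives a rate that is sharp in the ambient dimension. The closest result of that kind is due to Doss et al. (2023). It concerns finite Gaussian mixtures without outliers, and it combines principal components with moments, as we do.

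We borrow several tools. Weighting by squared polynomials is due to Lasserre (2011). Slot and Laurent (2022) analyse it with needle polynomials, with a logarithmic loss on general convex bodies that our Lemma 1 avoids. Convex losses for depths appear in Castellanos and Mozharovskyi (2025). We also use deconvolution kernels (Stefanski and Carroll, 1990), spectral reweighting against outliers (Diakonikolas et al., 2019) and moment comparison (Wu and Yang, 2020).

**Contributions.** In the model of Section 2.1, with known $\sigma,\varepsilon$ and $(\varepsilon+1/n)^\kappa\le\sigma\le1$:

1. We define a deconvolved sphere depth, whose evaluation is a convex problem.
2. We prove that one of its regions estimates the support, with constants independent of the ambient dimension and in time polynomial in $n$ and $d$.
3. We prove a matching lower bound, with no logarithmic gap, when the constants of the class are loose enough.
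4. We deduce the exact rate for convex bodies at fixed dimension and noise level.

Section 2 defines the depth and Section 3 gives the main theorem. Section 4 describes the algorithm and Section 5 gives applications. Detailed proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(x,t)$ for a closed ball and $d_H$ for the Hausdorff distance. The set $M^t$ consists of the points within distance $t$ of $M$. A closed set has reach at least $\tau$ if every point at distance less than $\tau$ from it has a unique nearest point in it. Unless stated otherwise, $c,C>0$ depend only on the class constants $m,\tau,A$ below, and may change from line to line.

## 2 SPHERE DEPTH UNDER GAUSSIAN NOISE

### 2.1 Deconvolved sphere depth

**The model.** Fix an integer $m\ge1$, and numbers $\tau\in(0,1]$ and $A\ge1$. For $d\ge m$, let $\mathcal G_d$ be the set of probability measures $G$ on $\mathbb R^d$ whose support $M\subset B(0,1)$ has reach at least $\tau$ and satisfies
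$$t^m/A\le G(B(x,t))\le At^m\qquad(x\in M,\ 0<t\le1).\tag{1}$$
Examples are uniform laws on convex bodies, on compact smooth manifolds with or without boundary, and on separated unions of such sets of equal dimension. We observe $n$ independent points with law
$$(1-\varepsilon)\,G*\mathcal N(0,\sigma^2I_d)+\varepsilon Q,\tag{2}$$
where $Q$ is arbitrary. A clean observation is written $Y=X+\sigma Z$. The length of its noise, about $\sigma\sqrt d$, may be much larger than the diameter of $M$.

**From ball masses to weights.** The sphere depth of $z$ is $\inf_{|u|=r}G(B(z+u,r))$. We take $r=\tau/4$, introduce a margin $s>0$, and put
$$\ell_{z,u}(x)=s+|u|^2-|x-z-u|^2=s-|x-z|^2+2\langle u,x-z\rangle .$$
The set $\{\ell_{z,u}>0\}$ is a slightly enlarged ball through $z$. It has positive mass exactly when $\mathbb E[q(X)\ell_{z,u}(X)]>0$ for some weight $q\ge0$. This expectation is affine in $u$. We restrict $q$ to weights for which it can be estimated through the noise.

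**The proposed depth.** Let $V_0\subset V$ be subspaces of $\mathbb R^d$, with orthogonal projections $\Pi_0$ and $\Pi$. They will be learned from the data. Let $\Lambda$ be a finite $\sigma$-net of the unit ball of $V_0$, and let $k\ge2$. For $a\in\Lambda$ put
$$\xi_a(x)=\frac{\Pi_0x-a}{\sigma\sqrt k},\qquad \omega_a(x)=\exp\Big(-\frac{|\Pi_0x-a|^2}{4\sigma^2}\Big).$$
Fix orthonormal coordinates on $V_0$. Let $\mathcal P$ be the set of polynomials on $V_0$ of degree at most $2(m+2)k$ whose coefficient vector has Euclidean norm at most one. The *deconvolved sphere depth* is
$$D(z)=\min_{|u|\le r}\ \max_{a\in\Lambda,\ p\in\mathcal P}\ \mathbb E\big[p(\xi_a(X))^2\,\omega_a(X)\,\ell_{z,u}(\Pi X)\big].\tag{3}$$
It is nonnegative, since $0\in\mathcal P$.

### 2.2 Properties of the depth

Let $T_x$ be the linear span of the tangent cone of $M$ at $x$. Call $V_0$ *faithful* if $|\Pi_0y|\ge|y|/2$ for all $y\in M-M$ and all $y\in T_x$, $x\in M$. Put
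$$t_k=\min(1,\sigma\sqrt k)/k^2 .$$

**Proposition 1.** Let $G\in\mathcal G_d$ and $0<\sigma\le1$. Suppose that $V_0$ is faithful, $\dim V_0\le D_0$ and $M\subset V^\Delta$. There is $C$, depending only on $m,\tau,A,D_0$, such that for $s\ge C(t_k+\Delta)$ and $z\in B(0,1)$:

- (i) $D(z)=0$ if $\operatorname{dist}(z,M)\ge s/r$;
- (ii) $D(z)\ge t_k^{m+1}(e+\sigma^2k)^{-Ck}$ if $z\in M$.

The proof is in Appendix B.2. Thus weights of degree $O(k)$ locate the support to precision $t_k+\Delta$, even at corners.

## 3 FINITE-SAMPLE RESULTS

**Notation and definitions.** Put $\eta=\varepsilon+1/n$, $L=\log(1/\eta)$ and $\gamma=d/n$. Define
$$\delta_1=\begin{cases}\sigma L^{-3/2}&\text{if }\sigma^2L\le1,\\[2pt] \big(\log(e\sigma^2L)/L\big)^2&\text{if }\sigma^2L>1,\end{cases}$$
$$\delta_2=\begin{cases}(\sigma^2\gamma)^{2/(m+4)}&\text{if }\gamma\ge\sigma^{m+2},\\[2pt] \min\Big\{\dfrac{\sigma^2}{\log(e\sigma^{m+2}/\gamma)},\ \sigma\gamma^{1/(m+4)}\Big\}&\text{if }\gamma<\sigma^{m+2},\end{cases}$$
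and $\delta_*=\min(1,\delta_1+\delta_2)$.

### 3.1 The minimax rate

**Theorem 1.** There are $\kappa,c,C>0$, depending only on $m,\tau,A$, such that the following holds whenever $d\ge m$, $\eta\le1/3$ and $\eta^\kappa\le\sigma\le1$.

- (i) There is a randomized estimator $\widehat M$, which uses $\sigma,\varepsilon,m,\tau,A$, such that for every $G\in\mathcal G_d$ and every $Q$, with probability at least $1-1/n$,
$$M\subset\widehat M\subset M^{C\delta_*}.\tag{4}$$
It is a level set of an empirical version of (3), or the unit ball when $\delta_*$ exceeds a constant. The depth of a point can be evaluated, accurately enough for (4) to hold, in a number of arithmetic operations polynomial in $n$ and $d$.
- (ii) Suppose that $\tau$ and $1/A$ are below a positive constant depending only on $m$. For every estimator $\widetilde M$ there are $G\in\mathcal G_d$ and $Q$ such that $d_H(\widetilde M,M)\ge c\delta_*$ with probability at least $1/4$.

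The term $\delta_1$ is the cost of locating an edge through the noise. It contains the whole effect of the outliers and does not involve $d$.

The term $\delta_2$ is the cost of finding the directions in which $M$ bends. As $n/d$ grows, it first decreases like a regression error. It then nearly stalls at $\sigma^2$, because noise erases bends narrower than $\sigma$ from local means. Finally it decreases polynomially again, once local variances reveal those bends.

### 3.2 Proof of Theorem 1

We have $\sigma/L^2\le\delta_1\le\sigma$, and in every regime
$$\sigma^2\gamma\le C\delta_2^{(m+4)/2}.\tag{5}$$

**Conventions for the upper bound.** We may assume $\eta\le\eta_0$ and $\delta_1+\delta_2\le c_0$, for small constants $\eta_0,c_0$. Otherwise $\delta_*\ge c$ and the unit ball satisfies (4). We also replace $\gamma$ by $\max(d/n,\delta_1^{m+4})$. If this changes $\gamma$, the new $\delta_2$ is at most $\delta_1$.

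Call a quantity *moderate* if it is at most $(CL/\sigma)^C$. For example, $1/\delta_1$, $1/\gamma$ and $1/\delta_2$ are moderate. We choose $\kappa$ and $\eta_0$ last, so that every moderate quantity in the proof is at most $\eta^{-1/100}$.

Call an event *overwhelming* if it fails with probability at most $C\exp(-n^c)$. Since $n\ge1/\eta\ge1/\eta_0$, a moderate number of such events hold together with probability at least $1-1/n$.

Split the sample into three batches of size $\lfloor n/3\rfloor$.

**Proof of the upper bound.** The first two batches give the subspaces.

**Proposition 2.** Under these conventions, one can compute in polynomial time subspaces $V_0\subset V$ and a net $\Lambda$ such that $\dim V_0\le D_0=D_0(m,\tau,A)$, while $\dim V$ and $|\Lambda|$ are moderate. With overwhelming probability, $V_0$ is faithful and $M\subset V^{C\delta_2}$.

The third batch gives the expectations in (3).

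**Proposition 3.** Fix $V_0,V,\Lambda$ of the sizes in Proposition 2. Let $s\le1$ and $k\le c_1L$, with $c_1$ small enough. The third batch gives an empirical depth $\widehat D$ such that, with overwhelming probability,
$$\sup_{z\in B(0,1)}|\widehat D(z)-D(z)|\le\alpha/2,\qquad\text{where }\alpha=\eta^{1/20}.$$

These are proved in Appendices B.3 and B.4. Take
$$k=\lfloor c_1L/\log(e+\sigma^2L)\rfloor,\qquad s=C(t_k+\delta_2).$$
Then $t_k\le C\delta_1$, the quantity $1/t_k$ is moderate, and $k\log(e+\sigma^2k)\le c_1L$. For $c_1$ small, Proposition 1 gives $D\ge\eta^{1/50}\ge3\alpha$ on $M$ and $D=0$ on $B(0,1)\setminus M^{s/r}$. Hence
$$\widehat M=\{z\in B(0,1):\widehat D(z)\ge2\alpha\}$$
satisfies (4). This remains true if $\widehat D$ is evaluated with error $\alpha/2$. Section 4 bounds the running time.

**Proof of the lower bound.** We return to $\gamma=d/n$. The following statements hold under the assumptions of Theorem 1(ii).

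**Proposition 4.** Every estimator has error at least $c\delta_1$ with probability at least $1/4$, for some $G\in\mathcal G_d$ and some $Q$.

**Proposition 5.** If $d\ge d_0(m)$, the same holds with $\min(1,\delta_2)$ in place of $\delta_1$, even without outliers.

Both are proved in Appendix B.5. If $d<d_0$, then $\delta_2\le C\eta^{1/(m+4)}\le C\sigma/L^2\le C\delta_1$, provided $\kappa\le1/(2m+8)$. Part (ii) follows. ∎

## 4 POLYNOMIAL-TIME SOLVER

The estimate of the expectation in (3) is a quadratic form in the coefficients of $p$. Its matrix $H_a(z,u)$ is affine in $u$. Therefore
$$\widehat D(z)=\min_{|u|\le r}\ \max_{a\in\Lambda}\ \max\{0,\lambda_{\max}(H_a(z,u))\}\tag{6}$$
is the minimum of a convex function over a ball.

> **Algorithm 1: deconvolved sphere depth**
>
> 1. Apply the robust principal component routine of Lemma 3 to batch 1. This gives $V_0$. Build the net $\Lambda$.
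> 2. For each $a\in\Lambda$, compute from batch 2 a robust local mean or robust local principal components (Appendix B.3). Let $V$ be the span of these vectors and $V_0$.
> 3. From batch 3, compute the clipped averages that define $H_a$ (Appendix B.4).
> 4. For a query $z$, solve (6) to accuracy $\alpha/2$ and compare the value with $2\alpha$.

**Complexity.** The sizes of $\Lambda$ and $H_a$ are moderate, hence at most $n$. The robust means take polynomial time by (R4) in Appendix A. Problem (6) and the program in Lemma 3 are convex. Their dimensions, diameters, Lipschitz constants and inverse accuracies are polynomial in $n$ and $d$. Projected subgradient descent therefore solves them in polynomial time. Only step 4 depends on the query.

## 5 APPLICATIONS

### 5.1 Convex bodies

Let $\mathcal K_{r_0,R_0}$ be the class of convex bodies in $B(0,R_0)\subset\mathbb R^d$ that contain a ball of radius $r_0$. Suppose that $X$ is uniform on $K$ and that there are no outliers. This is the model of Brunel et al. (2021).

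**Corollary 1.** For fixed $d\ge2$, $\sigma>0$ and $R_0\ge2\sqrt d\,r_0$, as $n\to\infty$,
$$\inf_{\widehat K}\ \sup_{K\in\mathcal K_{r_0,R_0}}\mathbb E\,d_H(\widehat K,K)\asymp\Big(\frac{\log\log n}{\log n}\Big)^2 .$$

The proof is in Appendix B.6.

### 5.2 High-dimensional data

For fixed $\sigma\in(0,1]$ and small $\eta$, Theorem 1 gives
$$\delta_*\asymp\min\Big\{1,\ (d/n)^{1/(m+4)}+(\log L/L)^2\Big\},$$
with constants that now depend on $\sigma$. Up to constant factors in $\delta$, a small error $\delta$ is thus attainable exactly when
$$n\ge d\,\delta^{-(m+4)}\qquad\text{and}\qquad \varepsilon+1/n\le\exp\big(-\delta^{-1/2}\log(1/\delta)\big).$$
The sample costs of dimension and of deconvolution add rather than multiply.

For a second example, take $d=n$, $\varepsilon=0$ and $n^{-\kappa}\le\sigma\le1$. The rate is then $\sigma^{4/(m+4)}$.

## 6 Conclusion

For regular supports of positive reach, a sphere depth can be robust, follow non-convex shapes and be computed in polynomial time. For $\eta^\kappa\le\sigma\le1$, its error is minimax optimal in all four parameters $n,d,\sigma,\varepsilon$. The constants, including $1/\kappa$, are large, and we make no claim about practical tuning. We do not treat smaller or unknown noise levels, or outliers chosen after seeing the sample. Our lower bounds use supports with boundary, so they do not determine the rate for closed manifolds alone.

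## A REMINDER

### A.1 Sets of positive reach

The following facts are in Federer (1959, Theorems 4.8 and 4.18). Let $M$ have reach at least $\tau$.

**(R1)** If $\operatorname{dist}(z,M)<\tau$ and $x_0$ is the nearest point to $z$ in $M$, then $2\tau\langle z-x_0,x-x_0\rangle\le|z-x_0|\,|x-x_0|^2$ for all $x\in M$.

**(R2)** The tangent cone $\operatorname{Tan}(M,x)$ is convex. Each $y$ in it satisfies $\operatorname{dist}(x+ty,M)=o(t)$ as $t\downarrow0$. For $x,x'\in M$,
$$\operatorname{dist}(x'-x,\operatorname{Tan}(M,x))\le|x'-x|^2/(2\tau).$$
Conversely, a closed set satisfying this inequality has reach at least $\tau$.

### A.2 Probabilistic tools

**(R3)** A standard Gaussian $p\times q$ matrix $\mathbf Z$ satisfies
$$\|\mathbf Z^\top\mathbf Z-pI\|\le C\big(\sqrt{p(q+t)}+q+t\big)$$
with probability at least $1-2e^{-t}$, where $C$ is absolute (Vershynin, 2018, Theorem 4.6.1). In particular, $\|\mathbf Z\|^2\le C(p+q+t)$ on this event.

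**(R4)** Consider $N$ independent copies of a vector with mean $\mu$ and covariance $\Sigma$. Suppose that at most $J$ are replaced arbitrarily, where $1\le J\le N/C$. A randomized polynomial-time estimator satisfies
$$|\widehat\mu-\mu|^2\le C(\operatorname{tr}\Sigma+J\|\Sigma\|)/N$$
with probability at least $1-Ce^{-J/C}$, where $C$ is absolute (Depersin and Lecué, 2022; see also Diakonikolas et al., 2020).

**(R5)** (Fano.) If $\mathrm{KL}(P_i\|P_0)\le K$ for $1\le i\le N$, every rule that identifies $i$ from $n$ observations errs with probability at least $1-(nK+\log2)/\log N$ under some $P_i$.

## B PROOFS

By (1), every ball of radius $t$, with any centre, has $G$-mass at most $Ct^m$.

### B.1 Two geometric lemmas

The first lemma says that $M$ can be contracted towards one of its points almost as if it were convex.

**Lemma 1.** Let $x_0\in M$, $t>0$ and $0<\theta\le1$. Let $E\subset M\cap B(x_0,\sqrt t)$ be Borel. The set of points within distance $2\theta t/\tau$ of $x_0+\theta(E-x_0)$ has $G$-mass at least $c\,\theta^mG(E)$.

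*Proof.* For $x\in M$ and $y=x_0+\theta(x-x_0)$, we claim that
$$\rho:=\operatorname{dist}(y,M)\le\theta|x-x_0|^2/\tau .$$
This is immediate if $|x-x_0|\ge\tau$. Otherwise $\rho<\tau$. Apply (R1) at $y$ to the points $x_0$ and $x$, and average with weights $1-\theta$ and $\theta$. This gives
$$2\tau\rho^2\le\rho\big(\rho^2+\theta(1-\theta)|x-x_0|^2\big),$$
and the claim follows.

We may assume $t\le4$. Let $x_1,\dots,x_N$ be a maximal $4t/\tau$-separated subset of $E$, so that $G(E)\le CNt^m$. Choose $x_i'\in M$ within $\theta t/\tau$ of $x_0+\theta(x_i-x_0)$. The points $x_i'$ are $2\theta t/\tau$-separated. The balls $B(x_i',\theta t/4)$ are thus disjoint. They lie in the stated set and have total mass at least $cN(\theta t)^m$. ∎

**Lemma 2.** Let $|v|=1$ and $\rho=\max_{x\in M}|\langle v,x\rangle|$. Then
$$|\langle v,y\rangle|\le C\sqrt\rho\,|y|\qquad\text{for all }y\in M-M\text{ and all }y\in T_x,\ x\in M.\tag{7}$$
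Consequently:

- (a) there is a constant $\rho_0\in(0,1)$ such that $V_0$ is faithful whenever $M\subset V_0^{\rho_0}$;
- (b) if the maximum is attained at $x_0$, then $|\langle v,x\rangle|\ge\rho/2$ on $M\cap B(x_0,c\sqrt\rho)$.

*Proof.* First we show that $j=\dim T_x\le m$. The tangent cone is convex. For small $\lambda$, its part in the unit ball therefore contains $c_x\lambda^{-j}$ points that are $4\lambda$-separated, with $c_x>0$. By (R2), for small $t$ the set $M\cap B(x,2t)$ contains as many $3\lambda t$-separated points. Then (1) gives $c_x\lambda^{m-j}\le3^mA^2$. Letting $\lambda\to0$ shows $j\le m$.

The case $\rho=0$ of (7) is trivial. Let $g$ be the length of the projection of $v$ on $T_x$, and suppose $g\ge t:=\sqrt\rho>0$. Put $w=\rho/g\in[\rho,t]$.

Take $x'\in M\cap B(x,t)$, and let $y$ be the projection of $x'-x$ on $T_x$. By (R2), $|x'-x-y|\le\rho/(2\tau)$. Hence $|y|\le t$ and $|\langle v,y\rangle|\le C\rho$. So $y$ lies in a slab of $T_x$ of width $Cw$. It follows that $M\cap B(x,t)$ is covered by $C(t/w)^{m-1}$ balls of radius $Cw$. By (1), $t^m\le Ct^{m-1}w$, which means $g\le C\sqrt\rho$. This proves (7) on $T_x$.

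For $y=x'-x$ with $|y|\le\sqrt\rho$, (7) now follows from (R2). For longer $y$, use $|\langle v,y\rangle|\le2\rho$. Statement (b) is immediate from (7). For (a), apply (7) to every unit $v\perp V_0$ to get $|y-\Pi_0y|\le C\sqrt{\rho_0}\,|y|\le|y|/2$. ∎

### B.2 Proof of Proposition 1

For $x\in M$ we have $|\ell_{z,u}(\Pi x)-\ell_{z,u}(x)|\le5\Delta\le s/2$.

**Part (i).** Let $\rho=\operatorname{dist}(z,M)\ge s/r$. If $\rho\ge\tau$, take $u=0$. Then $\ell_{z,u}\le s-\rho^2\le s-2r\rho$ on $M$.

If $\rho<\tau$, let $x_0$ be the nearest point and take $u=r(z-x_0)/\rho$. For $x\in M$ we have $|x-x_0|\le2|x-z|$. So (R1) gives
$$\ell_{z,u}(x)\le s-|x-z|^2+\tfrac14|x-x_0|^2-2r\rho\le s-2r\rho .$$
In both cases $\ell_{z,u}(\Pi x)<0$ for all $x\in M$, and therefore $D(z)=0$.

**Part (ii).** Fix $z\in M$ and $|u|\le r$. We construct a suitable weight in four steps.

*Step 1: a quadratic on $V_0$.* Let $x_0$ be the nearest point to $z+u$ in $M$, and put $u_0=z+u-x_0$. Then $|u_0|\le|u|$, so
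$$\ell_{z,u}(x)\ge s-F_0(x),\qquad F_0(x)=|x-x_0|^2-2\langle u_0,x-x_0\rangle .$$
By (R1), $F_0(x)\ge|x-x_0|^2/2$ on $M$.

Since $V_0$ is faithful, the functional $\Pi_0y\mapsto\langle u_0,y\rangle$ on $\Pi_0T_{x_0}$ has norm at most $2r$. So there is $\bar u\in V_0$ with $|\bar u|\le2r$ and $\bar u-u_0\perp T_{x_0}$. By (R2), $2|\langle\bar u-u_0,x-x_0\rangle|\le|x-x_0|^2$ on $M$. Put
$$R(x)=|\Pi_0(x-x_0)|,\qquad F(x)=8R(x)^2-2\langle\bar u,x-x_0\rangle .$$
Using faithfulness again, on $M$ we have
$$\tfrac12|x-x_0|^2\le F_0\le F\le17R\le34 .\tag{8}$$
The function $F$ depends only on $\Pi_0x$. It is convex, vanishes at $x_0$, and is $33$-Lipschitz on the unit ball.

*Step 2: the weight.* Let $b=\min(34,C_1\sigma\sqrt k)$ with $C_1$ large, and put $t_0=b/k^2$. Then $t_k\le t_0\le Ct_k\le C\sigma$. Let $U_{k-1}$ be the Chebyshev polynomial of the second kind, and put
$$\Phi(t)=k^{-2}\,U_{k-1}\big(\sqrt{1-t/b}\big)^2 .$$
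This is a polynomial of degree $k-1$ in $t$.

For $t=b\sin^2\varphi$ it equals $\sin^2(k\varphi)/(k\sin\varphi)^2$. Hence $\Phi\ge4/\pi^2$ on $[0,t_0]$, and $0\le\Phi(t)\le\min(1,t_0/t)$ on $[0,b]$. For $t>b$, the formula
$$U_{k-1}(y)=\frac{(y+\sqrt{y^2-1})^k-(y-\sqrt{y^2-1})^k}{2\sqrt{y^2-1}}$$
gives $|\Phi(t)|\le(t_0/t)(4t/b)^k\le(t_0/t)\exp(2kt^2/b^2)$.

Choose $a\in\Lambda$ within $\sigma$ of $\Pi_0x_0$, and put $q=\Phi(F)^{2(m+2)}\omega_a$. We have $\omega_a\le2\exp(-R^2/(8\sigma^2))$. By (8), $F>b$ can occur on $M$ only if $b=C_1\sigma\sqrt k$, and then $kF^2/b^2\le289R^2/(C_1\sigma)^2$. For $C_1$ large we obtain
$$q\le2\min(1,t_0/F)^{m+2}\exp\big(-R^2/(16\sigma^2)\big)\quad\text{on }M.\tag{9}$$

*Step 3: the weighted mean of $F$.* Put
$$E_0=\{x\in M:F\le t_0,\ R\le\sigma+t_0\},\qquad E_{i,j}=\{x\in M:F\le2^it_0,\ R\le j\sigma\}$$
for $i\ge0$ and $j\ge1$. By (8), $E_{i,j}\subset B(x_0,\sqrt{2^{i+1}t_0})$.

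Apply Lemma 1 to $E_{i,j}$ with $\theta=\tau/(133\cdot2^ij)$. By convexity, the contracted set has $F\le\theta2^it_0$ and $R\le\sigma$. Moving by $4\theta2^it_0/\tau$ within the unit ball keeps $F\le t_0$ and $R\le\sigma+t_0$. Therefore
$$G(E_{i,j})\le C(2^ij)^m\,G(E_0).$$
Split $M$ into dyadic shells in $F$ and shells of width $\sigma$ in $R$. By (9),
$$\mathbb E[qF]\le Ct_0\,G(E_0)\sum_{i\ge0,\ j\ge1}2^{-i}j^me^{-(j-1)^2/16}\le Ct_0\,G(E_0).$$
On the other hand, $q\ge c$ on $E_0$, and $G(E_0)\ge G(B(x_0,t_0/33))\ge ct_0^m$. So for $s\ge Ct_0$,
$$\mathbb E[q(X)\,\ell_{z,u}(\Pi X)]\ge\mathbb E[q\,(s/2-F)]\ge ct_0^{m+1}.$$

*Step 4: normalization.* As a polynomial in $\xi_a$, the function $F/b$ has absolute coefficient sum at most
$$C(\sigma\sqrt k+\sigma^2k)/b\le C(1+\sigma^2k).$$
As a polynomial in $t/b$, the function $\Phi$ has absolute coefficient sum at most $C^k$. Thus $\Phi(F)^{m+2}$, divided by $(e+\sigma^2k)^{Ck}$, equals $p(\xi_a)$ for some $p\in\mathcal P$. All bounds are uniform in $u$, and (ii) follows. ∎

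### B.3 Proof of Proposition 2

Put $J=\lceil n\sqrt\eta\,\rceil$ and $b=n\gamma\ge d$. By Chernoff's bound, with overwhelming probability there are at most $J$ outliers. Since $1/(\sigma^2\gamma)$ is moderate,
$$\sqrt n\le J\le J\log(en/J)\le\sigma^2b .\tag{10}$$

**Lemma 3.** Let $W_1,\dots,W_N$, with $N\le n$, lie in a Euclidean space of dimension at most $d$. Let $\mathcal I$ be a fixed unknown set of at least $N-J$ indices. For $i\in\mathcal I$, suppose $W_i=S_i+\sigma Z_i$, where the $S_i$ are fixed, $|S_i|\le1$, and the $Z_i$ are independent standard Gaussians. Let $\lambda\ge\sigma^2(\sqrt{Nb}+b)$. In polynomial time one can find a subspace of dimension at most $2N/\lambda$ such that, with overwhelming probability, every unit $v$ orthogonal to it satisfies
$$\sum_{i\in\mathcal I}\langle v,S_i\rangle^2\le C\lambda,$$
where $C$ is absolute.

*Proof.* Replace every vector longer than $n+d$ by zero. With overwhelming probability this affects no index in $\mathcal I$. Then minimize, to accuracy $\lambda$, the convex function
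$$\lambda_{\max}\Big(\sum_iw_iW_iW_i^\top-\Theta\Big)$$
over $w\in[0,1]^N$ with $\sum_i(1-w_i)\le J$, and $\Theta\succeq0$ with $\operatorname{tr}\Theta\le2N$. Return the span of the eigenvectors of $\Theta$ with eigenvalue above $\lambda$.

Let $\mathbf S,\mathbf Z$ have rows $S_i,Z_i$ for $i\in\mathcal I$. Let $P$ project on the column space of $\mathbf S$, which has dimension at most $d$. By (R3), (10) and a union bound over at most $(en/J)^J\le e^b$ sets of rows, the following hold with probability at least $1-Ce^{-b}$:

- $\|\mathbf Z^\top\mathbf Z-|\mathcal I|\,I\|\le C(\sqrt{Nb}+b)$;
- $\|P\mathbf Z\|^2\le Cb$;
- every submatrix of $\mathbf Z$ with at most $J$ rows has squared norm at most $Cb$.

For a unit vector $v$ we have $2\sigma|\langle\mathbf Sv,\mathbf Zv\rangle|\le\frac12|\mathbf Sv|^2+2\sigma^2|P\mathbf Zv|^2$. Hence
$$\tfrac12|\mathbf Sv|^2-C\lambda\le\sum_{i\in\mathcal I}\langle v,W_i\rangle^2-\sigma^2N\le\tfrac32|\mathbf Sv|^2+C\lambda .\tag{11}$$
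The choice $w=\mathbf 1_{\mathcal I}$, $\Theta=\frac32\mathbf S^\top\mathbf S$ shows that the minimum is at most $\sigma^2N+C\lambda$.

For the returned pair, $\sum_{i\in\mathcal I}(1-w_i)\langle v,W_i\rangle^2$ is at most the sum of the $J$ largest terms $\langle v,W_i\rangle^2$, $i\in\mathcal I$. This is at most $2J+C\sigma^2b\le C\lambda$. With the left side of (11), we get $\frac12|\mathbf Sv|^2\le v^\top\Theta v+C\lambda$. The claim follows. ∎

We also need a counting fact. Fix $t\le1$ with $1/t$ moderate. With overwhelming probability, every ball $B(x,t)$ with $x\in M$ contains the latent points of at least $cnt^m$ clean observations of a given batch. This follows from Chernoff's bound on a $t/2$-net of $M$ with at most $Ct^{-m}$ points. For batch 2, it remains true if we count only observations with $|\Pi_0Z_i|^2\le2D_0$. Indeed, given batch 1, this event is independent of $X_i$ and has probability at least $1/2$.

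**The subspace $V_0$.** Apply Lemma 3 to batch 1, conditionally on the latent points and the outliers. Use $\lambda=c_2n$ for a small constant $c_2$. This is allowed by (5) when $c_0$ is small. We obtain $V_0$ with $\dim V_0\le D_0:=2/c_2$.

Suppose that a unit $v\perp V_0$ had $\max_M|\langle v,x\rangle|>\rho_0$. Lemma 2(b) and the counting fact would give $cn\rho_0^{(m+4)/2}\le Cc_2n$. This is false for $c_2$ small. So $V_0$ is faithful, by Lemma 2(a).

From now on we condition on batch 1. Let $\Lambda$ be a net of the unit ball of $V_0$, of mesh $\frac12\min(\sigma,\sqrt{\delta_2})$ and of moderate size. Write $y^\perp=y-\Pi_0y$. By faithfulness, the law of $\Pi_0X$ gives mass at most $Ct^m$ to every ball of radius $t$. By convolution, so does the law of $\Pi_0Y$.

We construct $V\supset V_0$ in one of two ways. In each case, take a unit $v\perp V$. Let $\rho=\max_M|\langle v,x\rangle|$, and change the sign of $v$ so that $\rho=\langle v,x_0\rangle$ for some $x_0\in M$. Let $a_0\in\Lambda$ be closest to $\Pi_0x_0$. We must show that $\rho\le C\delta_2$.

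**Case 1: $\gamma<\sigma^{m+2}$ and $\delta_2=\sigma\gamma^{1/(m+4)}$.** Here $\sqrt{\delta_2}\le\sigma$. For each $a\in\Lambda$, list the vectors $Y_i^\perp$ of batch 2 with
$$|\Pi_0Y_i-a|\le(2+\sqrt{2D_0})\,\sigma .$$
With overwhelming probability each list has length $N\le Cn\sigma^m$. Then
$$\sigma^2(\sqrt{Nb}+b)\le Cn\sqrt{\sigma^{m+4}\gamma}=Cn\delta_2^{(m+4)/2}=:\lambda .$$
Membership in the lists is independent of the vectors $Z_i^\perp$, so Lemma 3 applies conditionally. Let $V$ be the sum of $V_0$ and all the returned subspaces. Its dimension is moderate.

Suppose $\rho>\delta_2$. By Lemma 2(b) and the counting fact, the list of $a_0$ contains at least $cn\delta_2^{m/2}$ clean observations with $|\langle v,X_i\rangle|\ge\rho/2$. Hence $\rho^2\delta_2^{m/2}\le C\delta_2^{(m+4)/2}$, which gives $\rho\le C\delta_2$.

**Case 2: all other parameters.** Fix a Schwartz function $w\ge0$ on $V_0$, with $w\ge1$ on the unit ball and with compactly supported Fourier transform. For $h\in(0,1]$, define $\widetilde w$ by multiplying the Fourier transform of $w$ by $\exp(\sigma^2|\cdot|^2/(2h^2))$. Integration by parts gives
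$$|\widetilde w(y)|\le Ce^{C\sigma^2/h^2}(1+|y|)^{-m-1}.$$
Put $w_a(x)=w((\Pi_0x-a)/h)$, and define $\widetilde w_a$ in the same way. Then $\mathbb E[\widetilde w_a(Y)\mid X]=w_a(X)$, and
$$\Gamma:=\mathbb E\,\widetilde w_a(Y)^2\le Ce^{C_2\sigma^2/h^2}h^m .$$

Take $h=C_3\sqrt{\delta_2}$, with $C_3\ge1$ and $C_3^2\ge2C_2$. We claim that
$$\sigma^2\gamma\,e^{C_2\sigma^2/h^2}\le Ch^{m+4}.\tag{12}$$
If $\gamma\ge\sigma^{m+2}$, this holds because $h\ge\sigma$. Otherwise, put $\chi=\sigma^{m+2}/\gamma$. The left side is at most $\sigma^{m+4}\chi^{-1}(e\chi)^{1/2}$, while $h^{m+4}\ge\sigma^{m+4}(\log e\chi)^{-(m+4)/2}$. This proves (12).

The vector $\widetilde w_a(Y)Y^\perp$ has mean $\mu_a=\mathbb E[w_a(X)X^\perp]$. Its covariance has norm at most $2\Gamma$ and trace at most $\Gamma(1+\sigma^2d)$. By (R4), (10) and (12), batch 2 gives estimates with
$$|\widehat\mu_a-\mu_a|^2\le C\Gamma\sigma^2\gamma\le Ch^{2m+4}\qquad(a\in\Lambda),$$
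with overwhelming probability. Let $V$ be the span of $V_0$ and all the $\widehat\mu_a$. Its dimension is moderate.

By (1), faithfulness and the decay of $w$, we have $\mathbb E\,w_{a_0}(X)\ge ch^m$ and $\mathbb E[w_{a_0}(X)|X-x_0|]\le Ch^{m+1}$. Since $v\perp\widehat\mu_{a_0}$, inequality (7) gives
$$Ch^{m+2}\ge\langle v,\mu_{a_0}\rangle\ge c\rho h^m-C\sqrt\rho\,h^{m+1}.$$
Thus $\rho\le Ch^2\le C\delta_2$. ∎

### B.4 Proof of Proposition 3

Let $x_i$ denote orthonormal coordinates on $V\cap V_0^\perp$. The expectation in (3) is a linear combination of the moments
$$\mathbb E\big[\xi_a(X)^\nu\,\omega_a(X)\,f(X)\big],\qquad|\nu|\le4(m+2)k+2,\quad f\in\{1,x_i,x_i^2\}.\tag{13}$$
The coefficients are quadratic in $p$ and affine in $u$. Their absolute sum is moderate, uniformly in $p,z,u$. The number of moments is also moderate. We define $\widehat D$ by substituting estimates for these moments. It suffices to estimate each one within $4\eta^{1/10}$.

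For a standard real Gaussian $Z$,
$$\mathbb E\big[\sqrt2\exp\big(t^2-(x+Z-2t)^2/2\big)\big]=\exp(tx-x^2/4).$$
Let $g_j(y)$ be the $j$-th derivative of $\sqrt2\exp(t^2-(y-2t)^2/2)$ at $t=0$. Then $\mathbb E\,g_j(x+Z)=x^je^{-x^2/4}$. Cauchy's estimate on $|t|=\sqrt k$ gives, for all real $y$ and all $j\le4(m+2)k+2$,
$$k^{-j/2}|g_j(y)|\le\sqrt2\,j!\,k^{-j}e^{3k}\le C^k .$$

Take the product of $k^{-\nu_l/2}g_{\nu_l}((\Pi_0Y-a)_l/\sigma)$ over the coordinates $l$ of $V_0$. Multiply it by $1$, $x_i(Y)$ or $x_i(Y)^2-\sigma^2$, according to $f$. For a clean observation, this statistic is unbiased for (13). Its second moment is at most $C^k\le\eta^{-1/4}$ when $c_1$ is small.

Clip the statistic at $\pm\eta^{-3/8}$ and average over batch 3. Clipping changes its mean by at most $\eta^{1/8}$. Contamination changes it by at most $2\eta^{5/8}$. By Hoeffding's inequality, the average deviates from its mean by more than $\eta^{1/10}$ with probability at most
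$$2\exp(-cn\eta^{19/20})\le2\exp(-cn^{1/20}).$$
The three errors add up to at most $4\eta^{1/10}$. ∎

### B.5 Proofs of the lower bounds

Here constants depend only on $m$. Put $\beta=1/(2\sqrt m)$. The next lemma is a standard moment comparison.

**Lemma 4.** Let two measures on $B(0,b)$ have mass at most one and equal moments of all orders less than $k$. If $\vartheta=eb^2/(\sigma^2k)\le1/4$, their convolutions with $\mathcal N(0,\sigma^2I)$ are within $2\vartheta^{k/2}$ in total variation.

*Proof.* Expand the density of $\mathcal N(x,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$ in Hermite polynomials. The $j$-th term is a polynomial of degree $j$ in $x$, and its $L^2$ norm is $(|x|/\sigma)^j/\sqrt{j!}$. The terms with $j<k$ cancel. For $j\ge k$, the norm is at most $\vartheta^{j/2}$. Summing gives the result. ∎

**Proof of Proposition 4.** Put
$$k=\lceil16L/\log(e+\sigma^2L)\rceil,\qquad b=\tfrac\beta2\min(1,\sigma\sqrt k),\qquad t=b/(3k^2).$$
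Then $t\ge c\delta_1$.

The Legendre reproducing kernel for polynomials of degree less than $k$ on $[0,b]$ is bounded by $k^2/b$. Every such polynomial therefore satisfies $\sup_{[0,b]}|p|\le(k^2/b)\int_0^b|p|$, and so $\int_0^t|p|\le\frac12\int_t^b|p|$. By the Hahn–Banach theorem, there is a function $g$ on $[t,b]$ with $|g|\le1/2$ and
$$\int_t^bgp=\int_0^tp\qquad(\deg p<k).$$

Let $G_0$ be uniform on $[0,\beta]^m\times\{0\}$. Obtain $G_1$ by changing the density of the first coordinate to $\beta^{-1}(\mathbf 1_{[t,\beta]}+g\mathbf 1_{[t,b]})$. Both laws belong to $\mathcal G_d$. Their supports are boxes at Hausdorff distance $t$.

The first marginals agree outside $[0,b]$, and on $[0,b]$ they have equal moments of all orders less than $k$. Also $eb^2/(\sigma^2k)\le1/(4+\sigma^2k)$ and $4+\sigma^2k\ge\sqrt{e+\sigma^2L}$. By Lemma 4, the clean observation laws $P_0,P_1$ satisfy
$$\mathrm{TV}(P_0,P_1)\le2(4+\sigma^2k)^{-k/2}\le2\eta^4\le\tfrac14\max(\varepsilon,1/n).$$

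If $\varepsilon\le1/n$, take $Q=P_i$ under $G_i$. The two sample laws are then within $1/4$ in total variation. If $\varepsilon>1/n$, the measure $(1-\varepsilon)\max(P_0,P_1)$ has mass at most one. So two choices of $Q$ make the laws (2) identical, as in Chen et al. (2018). In both cases, every estimator has error at least $t/2$ with probability at least $3/8$ under one of the two laws. ∎

**Proof of Proposition 5.** Fix a real Schwartz function $\zeta$ on $\mathbb R^m$ with $\zeta(0)=\sup|\zeta|=1$, whose Fourier transform vanishes on the unit ball. Put
$$h^2=c_3\min(1,\delta_2),\qquad f(x)=h^2\zeta(x/h),$$
where $c_3\le1/8$ is small. Let $U$ be uniform on $K=[-\beta,\beta]^m$. For a unit vector $v\in\mathbb R^{d-m}$, let $G_v$ be the law of $(U,f(U)v)$.

Its support is the graph, over a convex set, of a map with bounded first and second derivatives. By (R2), the reach is at least $c$. Condition (1) holds because the graph map is bi-Lipschitz. So $G_v\in\mathcal G_d$.

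For $d\ge d_0$ there are $e^{cd}$ unit vectors $v$ with pairwise $|\langle v,v'\rangle|\le1/2$. The point $(0,h^2v)$ is at distance more than $h^2/2$ from $\mathbb R^m\times\mathbb Rv'$. The corresponding supports are thus $h^2/2$-separated.

Let $P_v$ be the clean observation law under $G_v$, and let $P_0$ be the one for $f=0$. By (R5), it suffices to prove
$$\mathrm{KL}(P_v\|P_0)\le Cc_3\gamma .\tag{14}$$
By convexity, $\mathrm{KL}(P_v\|P_0)\le\mathbb Ef(U)^2/(2\sigma^2)\le Ch^{m+4}/\sigma^2$. This proves (14) when $\gamma\ge\sigma^{m+2}$.

Now let $\gamma<\sigma^{m+2}$, so that $h\le\sigma$. Let $W=U+\sigma Z\in\mathbb R^m$ have density $p_0$, and let $\varphi$ be the density of $\sigma Z$. Let $U,U'$ be conditionally independent copies given $W$. Integrating out the coordinate along $v$ gives
$$1+\chi^2(P_v\|P_0)=\mathbb E\,e^{f(U)f(U')/\sigma^2}=\sum_{j\ge0}\frac{a_j}{\sigma^{2j}j!},\qquad a_j=\mathbb E\big(\mathbb E[f(U)^j\mid W]\big)^2 .$$
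Since $|f|\le h^2\le\sigma$, we get $\mathrm{KL}\le\chi^2\le a_1/\sigma^2+a_2/\sigma^4$.

*Bound on $a_2$.* Each $x\in K$ lies in a subcube of $K$ of side $\beta\sigma$, with centre $x'$. Jensen's inequality on this subcube gives $p_0\ge c\sigma^m\varphi(\cdot-x')$. Hence $\int\varphi(\cdot-x)^2/p_0\le C\sigma^{-m}$. By Minkowski's inequality,
$$a_2\le C\sigma^{-m}\big(\mathbb Ef(U)^2\big)^2\le C\sigma^{-m}h^{2m+8}.$$

*Bound on $a_1$.* Put $t=\min\{\sigma^2/(2h^2),\,4(m+4)\log(1/h)\}$. Within distance $\sigma\sqrt t$ of $K$ we have $p_0\ge ce^{-t}$. By Plancherel's identity and the decay of $\zeta$, this region contributes at most
$$Ce^t\big(\|f*\varphi\|_{L^2}^2+\|f\mathbf 1_{K^c}\|_{L^2}^2\big)\le Ce^t\big(h^{m+4}e^{-\sigma^2/h^2}+h^{6(m+4)}\big).$$
By Jensen's inequality, the complement contributes at most $\mathbb Ef(U)^2\,\mathbb P(|Z|^2>t)\le Ch^{m+4}e^{-t/4}$. Therefore
$$a_1\le Ch^{m+4}\big(e^{-\sigma^2/(8h^2)}+h^{m+4}\big).$$

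Combining the two bounds,
$$\mathrm{KL}(P_v\|P_0)\le C\sigma^{-2}h^{m+4}e^{-\sigma^2/(8h^2)}+C(h^2/\sigma)^{m+4}.$$
The first term is at most $Cc_3\gamma$ because $h^2\le c_3\sigma^2/\log(e\sigma^{m+2}/\gamma)$. The second is at most $Cc_3\gamma$ because $h^2\le c_3\sigma\gamma^{1/(m+4)}$. This proves (14). ∎

### B.6 Proof of Corollary 1

Divide the data by $\max(R_0,\sigma)$. Convex bodies have infinite reach. The uniform law on $K$ satisfies (1) with $m=d$. Indeed, the upper bound follows from the inscribed ball, and the lower bound from $x+\frac t2(K-x)\subset K\cap B(x,t)$.

For large $n$, Theorem 1(i) applies, with $\delta_1\asymp(\log\log n/\log n)^2$ and $\delta_2$ polynomially small. If $\widehat M$ is empty, return $\{0\}$. The exceptional event then contributes $O(1/n)$ to the risk.

For the lower bound, use the original scale. Let $K_0$ be the product of a centred regular $k$-gon of circumradius $2r_0$ with $[-2r_0,2r_0]^{d-2}$. Obtain $K_1$ by rotating the polygon through $\pi/k$. Both bodies belong to $\mathcal K_{r_0,R_0}$, and
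$$d_H(K_0,K_1)\ge2r_0(1-\cos(\pi/k)).$$
In the complex coordinate $w$ of the polygon, the moment of $w^i\bar w^j$ vanishes unless $k$ divides $i-j$. For $i+j<k$ only the moments with $i=j$ remain, and these are invariant under rotation. So the two uniform laws have equal moments of all orders less than $k$.

Take $k=\lceil3\log n/\log\log n\rceil$. For large $n$, Lemma 4 bounds the total variation between the observation laws by
$$2\big(eR_0^2/(\sigma^2k)\big)^{k/2}\le1/(4n).$$
The two-point argument of Proposition 4 then gives a risk of order at least $k^{-2}$. ∎
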